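\documentclass[10pt,leqno]{amsart}

\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ce}{\coloneqq}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

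\begin{document}
\title[Two thresholds for MFGs with common noise]{Two thresholds for mean field games with common noise and a drift that is singular at the initial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tangpi and Wang studied mean field games with bounded measurable drift in which players interact through the conditional law given the current common state. Under continuity and convexity assumptions they obtained equilibria, first in the weak formulation and then on the original probability space. We determine how far boundedness can be relaxed to $|\sigma^{-1}b|\le k(t)$, where $k$ is integrable and may blow up only at $t=0$. All such games have an equilibrium in the weak formulation if and only if $\int_0^tk$ is a lower function of Brownian motion. For scalar states the same test decides the existence of strong equilibria. For states of dimension at least two and nonincreasing $k$, all games with drift bounded by a multiple of $k$ have a strong equilibrium if and only if
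\[
\liminf_{t\downarrow0}\frac{\int_t^Tk(s)^2ds}{\log\big(1/\int_0^tk(s)ds\big)}=0.
\]
The two conditions also characterize uniqueness in law and pathwise uniqueness, respectively, for the corresponding classes of SDEs with Borel drift and additive noise.
\end{abstract}

\maketitle

\section{Introduction}

General existence theorems for mean field games (MFGs) with common noise produce equilibria on an enlarged probability space \cite{CDL}. Tangpi and Wang \cite{TW} showed that no enlargement is needed if the population is described by its conditional law given the current value of the common state. Their coefficients are only measurable in the state, and the drift is bounded. They find a mean field equilibrium (MFE) in the weak formulation \cite[Theorem 3.2]{TW} and turn it into a strong one \cite[Theorem 2.5]{TW}. The argument rests on the Malliavin estimates of \cite{MMNPZ}, which make the solutions of all SDEs with a common bound on the drift a precompact set \cite[Corollary 3.6]{TW}.

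We let this common bound be a function $k(t)$ that blows up at time zero, and ask for which $k$ the three results survive. The two existence theorems turn out to break down at different places. The weak formulation is governed by the Kolmogorov--Petrovsky test, with the exact constant, so its borderline is $k(t)\sim\sqrt{\log\log(1/t)/(2t)}$. The same is true of strong equilibria when the state is scalar. In higher dimensions and for nonincreasing $k$, strong equilibria and compactness are governed instead by the ratio displayed in the abstract. They can fail for a constant multiple of $t^{-1/2}$, and they persist for some $k$ that belong to no $L^q$ with $q>1$.

The second criterion appears to be new for SDEs as well. The positive theory, from \cite{Ver,KR} to the critical cases in \cite{BFGM,RZ,Krylov}, works under subcritical or critical integrability of the drift, and uniqueness can fail in $L^q_tL^\infty_x$ for $q<2$, see \cite{GG}. The closest negative results are recent. Hess-Childs and Rowan \cite{HR} use random shear flows to construct drifts in $L^\infty_tC_x^{-\rho}\cap L^1_tC^0_x$ with a unique weak solution and no strong solution. Luo and Zhao \cite{LZ} obtain this behavior for a critical divergence-free drift that lives at the parabolic scale $\sqrt t$. We therefore do not claim failure at the scale-invariant size as new. Our contribution is a condition that is both necessary and sufficient among all nonincreasing integrable bounds. This requires a counterexample below a multiple of \emph{every} $k$ that violates the condition, however irregular $k$ is.

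Several ingredients come from elsewhere. The plan of separating two solutions by a random cascade of shears and then invoking uniqueness in law is that of \cite{HR}. Sine shears with random phases go back to \cite{Pie}, and negative moments of the two-point motion to \cite{BS}. We use the mirror coupling of \cite{LR} and a fixed point scheme modeled on \cite{Lacker}. Nonuniqueness caused by a repelling drift that outruns the noise is a classical mechanism; see \cite{GG} for examples and \cite{CT} for the structure of the solution set of scalar equations.

\section{Setting and Main Results}

We keep the model of \cite{TW}. Fix $T>0$ and $p\ge2$. A probability space $(\Omega,\F,\P)$ carries independent Brownian motions $W$ and $W^0$ of dimensions $d_I$ and $d_C$, and an independent initial condition $(\xi,\xi^c)$. They generate the augmented filtration $\mathbb F$. The common state solves
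\begin{equation}\label{eq:common}
dX^c_t=b^c(t,X^c_t)dt+\sigma^cdW^0_t,\qquad X^c_0=\xi^c.
\end{equation}
We give $\calP_p(\R^{d_I})$ the Wasserstein distance $\calW_p$ and write $|\mu|^p\ce\int|x|^p\mu(dx)$. An \emph{environment} is a Borel map $\varphi:[0,T]\times\R^{d_C}\to\calP_p(\R^{d_I})$ such that $m_t\ce\varphi(t,X^c_t)$ satisfies $\sup_t\E[|m_t|^p]<\infty$. In this environment a player with actions $\alpha_t\in A\subset\R^{d_A}$ has state and cost
\begin{gather}
dX_t=b(t,X_t,m_t,\alpha_t)dt+\sigma dW_t+\sigma^0dW^0_t,\qquad X_0=\xi,\label{eq:state}\\
\E\bigg[\int_0^Tf(t,X_t,m_t,\alpha_t)dt+g(X_T,m_T)\bigg].\label{eq:cost}
\end{gather}
The functions $b,b^c,f,g$ are Borel and the matrices $\sigma,\sigma^0,\sigma^c$ are constant. A \emph{strong control} is an $\mathbb F$-progressive pair $(\alpha,X)$ satisfying \eqref{eq:state}. A \emph{weak control} is a progressive pair satisfying \eqref{eq:common}--\eqref{eq:state} on any filtered probability space on which $(W,W^0)$ is a Brownian motion and $(\xi,\xi^c)$ is known at time zero and has the prescribed law.

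\begin{definition}\label{def:MFE}
A strong MFE is an environment $\varphi$ together with a strong control $(\alpha,X)$ that minimizes \eqref{eq:cost} among strong controls and satisfies
\[
\varphi(t,X^c_t)=\calL(X_t\mid X^c_t)\quad\text{a.s., for every }t\in[0,T].
\]
An MFE in the weak formulation is defined in the same way with weak controls.
\end{definition}

\begin{remark}
In \cite{TW} the weak formulation is set up by a change of measure on $[0,T]$. This is not available for our drifts, so we use weak solutions, as in \cite{Lacker}. In the strong formulation, \cite{TW} admits only controls whose state equation is uniquely solvable. The strong equilibria that we construct are feedbacks with a pathwise unique closed-loop equation, as in \cite[Theorem 2.5]{TW}, and they are optimal among all weak controls. Our two counterexamples remain valid under the restriction of \cite{TW}: in one the action set is a singleton, and in the other the drift does not depend on the state.
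\end{remark}

An \emph{envelope} is an integrable Borel function $k:(0,T]\to(0,\infty)$ that is bounded on $[s,T]$ for each $s>0$. A \emph{$k$-game} is a game that satisfies the following conditions.

\begin{assumption}\label{ass:game}~
\begin{enumerate}[label=(\ref{ass:game}.\arabic*)]
\item $\xi\in L^p$, the matrices $\sigma,\sigma^c$ are invertible, $b^c$ is bounded, and $|\sigma^{-1}b(t,x,\mu,a)|\le k(t)$ for $t>0$.
\item $A$ is nonempty and compact. For each $(t,x)$, the functions $b$ and $f$ are continuous in $(\mu,a)$ and $g$ is continuous in $\mu$. Moreover $|f|+|g|\le C(1+|x|^p+|\mu|^p)$ for some $C$.
\item The sets $\calC(t,x,\mu)\ce\{(b(t,x,\mu,a),r):a\in A,\ r\ge f(t,x,\mu,a)\}$ are convex.
\end{enumerate}
\end{assumption}

Every game covered by \cite{TW} is a $k$-game with constant $k$. The counterexamples below satisfy all the hypotheses of \cite{TW} except the boundedness of $b$.

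Along with the games we consider the equation
\begin{equation}\label{eq:SDE}
dY_t=\beta(t,Y_t)dt+dW_t,\qquad Y_0=0\in\R^{d_I},
\end{equation}
for $\beta$ in the set $\B_k$ of Borel drifts with $|\beta(t,x)|\le k(t)$. Let $\X_k$ be the set of all strong solutions of \eqref{eq:SDE} with $\beta\in\B_k$. We view it in the space $\bH^2$ of progressive processes with norm $(\E\int_0^T|Y_t|^2dt)^{1/2}$. Set
\[
K(t)\ce\int_0^tk(s)ds,\qquad Q(t)\ce\int_t^Tk(s)^2ds,\qquad
\iota(k)\ce\liminf_{t\downarrow0}\frac{Q(t)}{\log(1/K(t))}\in[0,\infty].
\]
We call $K$ a \emph{lower function} if, for a scalar Brownian motion $B$,
\begin{equation}\label{eq:lower}
\P\big(B_t<K(t)\text{ for all sufficiently small }t>0\big)=0.
\end{equation}
Otherwise this probability is one, by Blumenthal's law. If $h(t)=K(t)/\sqrt t$ is nonincreasing near zero, the Kolmogorov--Petrovsky test \cite{IM} says that \eqref{eq:lower} holds exactly when $\int_{0+}t^{-1}h(t)e^{-h(t)^2/2}dt=\infty$.

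\begin{theorem}\label{thm:first}
Let $k$ be an envelope and $d_I,d_C\ge1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $K$ is a lower function.
\item Uniqueness in law holds for \eqref{eq:SDE} for every $\beta\in\B_k$.
\item Every $k$-game has an MFE in the weak formulation.
\end{enumerate}
If $d_I=1$, they are also equivalent to
\begin{enumerate}[label=(\roman*),start=4]
\item Every $k$-game has a strong MFE.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:second}
Let $d_I\ge2$ and $d_C\ge1$. There is $c>0$, depending only on $d_I$, such that the following holds for every nonincreasing envelope $k$.
\begin{enumerate}[label=(\alph*)]
\item If $\iota(k)<c$, then every $k$-game has a strong MFE, \eqref{eq:SDE} has a pathwise unique strong solution for every $\beta\in\B_k$, and $\X_k$ is precompact.
\item If $\iota(k)>2^{45}$, then some $k$-game has no strong MFE, pathwise uniqueness fails for some $\beta\in\B_k$ that is smooth and divergence free in $x$, and $\X_k$ is not precompact.
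\item If $\iota(k)>2^{45}$ and $K$ is a lower function, then for the drift in (b) equation \eqref{eq:SDE} has a weak solution, unique in law, and no strong solution. The game in (b) can then be chosen with $b=k(t)a$, $\sigma=I$, any $\sigma^0$ of operator norm at most one, $g=0$, and a bounded $f$ that is strictly convex in $a$ and has bounded derivatives of every order in $(x,a)$.
\end{enumerate}
\end{theorem}

Since $\iota(\lambda k)=\lambda^2\iota(k)$, the constants disappear once we allow multiples of $k$, as the word ``bounded'' does for $k=1$.

\begin{corollary}\label{cor:iff}
Let $d_I\ge2$, $d_C\ge1$, and let $k$ be a nonincreasing envelope. Each of the following statements is equivalent to $\iota(k)=0$.
\begin{enumerate}[label=(\roman*)]
\item For every $\lambda>0$, every $\lambda k$-game has a strong MFE.
\item For every $\lambda>0$ and $\beta\in\B_{\lambda k}$, pathwise uniqueness holds for \eqref{eq:SDE}.
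\item For every $\lambda>0$, the set $\X_{\lambda k}$ is precompact in $\bH^2$.
\end{enumerate}
\end{corollary}

For example, $\iota(k)=0$ if $k(t)=o(t^{-1/2})$. For $k(t)=\lambda t^{-1/2}$ we have $\iota(k)=2\lambda^2$, and $K$ is a lower function for every $\lambda$. If $K(t)=\lambda\sqrt{2t\log\log(1/t)}$ near zero, then $K$ is a lower function exactly when $\lambda\le1$.

The condition $\iota(k)=0$ forces no higher integrability. Take $T=1$ and
\[
h_1=\tfrac12,\qquad s_j=e^{-1/h_j},\qquad h_{j+1}=\exp(-s_j^{-3}),\qquad k(t)=1+\sum_{j\ge1}\frac{h_j}{s_j}\ind{t\le s_j}.
\]
For large $j$ we have $Q(s_{j+1})\le4s_j^{-2}$ and $K(s_{j+1})\le3h_{j+1}$, so $\iota(k)=0$. On the other hand $\int k^q\ge h_j^qe^{(q-1)/h_j}\to\infty$ for every $q>1$.

\section{The First Threshold: Proof of Theorem \ref{thm:first}}

We first show that uniqueness for \eqref{eq:SDE} yields equilibria. This step serves both theorems. We then prove uniqueness in law when $K$ is a lower function, and construct a game without equilibrium when it is not. Throughout, we use Veretennikov's theorem \cite{Ver}: an SDE with bounded Borel drift and constant invertible volatility has a pathwise unique strong solution. It applies to our equations on $[s,T]$ for every $s>0$.

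\subsection{From Uniqueness to Equilibria}
Fix a $k$-game. Write $z=(x,y)\in\R^d$ with $d=d_I+d_C$, and let $\Sigma=\big(\begin{smallmatrix}\sigma&\sigma^0\\0&\sigma^c\end{smallmatrix}\big)$. Let $\widetilde\B_k$ be the set of Borel maps $\tilde b:(0,T]\times\R^d\to\R^{d_I}$ with $|\sigma^{-1}\tilde b(t,z)|\le k(t)$. For $\tilde b\in\widetilde\B_k$ consider the system formed by \eqref{eq:common} and
\begin{equation}\label{eq:system}
dX_t=\tilde b(t,X_t,X^c_t)dt+\sigma dW_t+\sigma^0dW^0_t,\qquad X_0=\xi.
\end{equation}
The noise $(W,W^0)$ is a function of $(X,X^c)$, so the law of a solution determines its joint law with the noise.

\begin{lemma}\label{lem:transfer}
If uniqueness in law holds for \eqref{eq:SDE} for all $\beta\in\B_k$, then it holds for \eqref{eq:system} for all $\tilde b\in\widetilde\B_k$. The same is true of pathwise uniqueness.
\end{lemma}

\begin{proof}
The process $X^c$ is a function of $(\xi^c,W^0)$. If $(W,W^0)$ is a Brownian motion for a filtration $(\mathcal G_t)$, then $W$ is one for $(\mathcal G_t\vee\sigma(W^0))$. Hence, under the conditional law given $(\xi,\xi^c,W^0)$, the process $Y=\sigma^{-1}(X-\xi-\sigma^0W^0)$ solves \eqref{eq:SDE} with the drift
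\[
\beta(t,x)=\sigma^{-1}\tilde b\big(t,\xi+\sigma x+\sigma^0W^0_t,X^c_t\big),
\]
which is then a deterministic element of $\B_k$. Applying this to one solution, or to two solutions on the same space, gives the two claims.
\end{proof}

Let $\rho_0=\calL(\xi,\xi^c)$. The marginals of a solution of \eqref{eq:system} satisfy, for $\phi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:FP}
\int\phi\,d\rho_t=\int\phi\,d\rho_0+\int_0^t\!\!\int\Big(\tfrac12\tr(\Sigma\Sigma^\top D^2\phi)+\tilde b\cdot\nabla_x\phi+b^c\cdot\nabla_y\phi\Big)d\rho_s\,ds.
\end{equation}
Conversely, a weakly continuous flow of probability measures that solves a Fokker--Planck equation, with coefficients integrable against $\rho_t(dz)dt$, is the marginal flow of a solution of the associated martingale problem. This is the superposition principle \cite[Theorem 2.5]{Tre}, and it applies to \eqref{eq:FP} because $k$ is integrable. Let $\calK$ be the set of weakly continuous flows of probability measures that solve \eqref{eq:FP} for some $\tilde b\in\widetilde\B_k$.

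\begin{lemma}\label{lem:K}
For $\rho\in\calK$ and $t>0$ the measure $\rho_t$ has a density, and $\int|x|^pd\rho_t$ is bounded uniformly in $\rho$ and $t$. The set $\calK$ is convex and compact in $L^1([0,T]\times\R^d)$. If $\rho^n\to\rho$ in $\calK$, then
\begin{equation}\label{eq:weighted}
\int(1+|x|^p)|\rho^n_t-\rho_t|\,dz\to0\qquad\text{for every }t\in(0,T].
\end{equation}
Moreover, \eqref{eq:system} has a weak solution for every $\tilde b\in\widetilde\B_k$.
\end{lemma}

\begin{proof}
Represent each $\rho\in\calK$ by a weak solution. The drift parts of these solutions are equicontinuous, so their laws on path space are tight. The bound
\[
|X_t|\le|\xi|+\|\sigma\|K(T)+\sup_s|\sigma W_s+\sigma^0W^0_s|
\]
makes $|x|^p$ uniformly integrable. Remove the drift on $[t-\varepsilon,t]$ by Girsanov's theorem, where $\varepsilon<t/2$. Pinsker's inequality gives
\begin{equation}\label{eq:Pinsker}
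\big\|\rho_t-\rho_{t-\varepsilon}*\mathcal N(0,\varepsilon\Sigma\Sigma^\top)\big\|_{TV}\le C_t\sqrt\varepsilon
\end{equation}
with $C_t$ independent of $\rho$. In particular $\rho_t$ has a density.

Take $\rho^n\in\calK$ with drifts $\tilde b^n$. Along a subsequence, $\rho^n_t\to\rho_t$ weakly for all $t$, with $\rho$ weakly continuous, and $\tilde b^n/k\to\tilde b/k$ weakly-$*$ in $L^\infty$, with $\tilde b\in\widetilde\B_k$. For fixed $\varepsilon$ the convolutions in \eqref{eq:Pinsker} converge in $L^1$, by Scheff\'e's lemma. Thus $\rho^n_t\to\rho_t$ in $L^1$ for each $t>0$, and uniform integrability gives \eqref{eq:weighted}. We can now pass to the limit in \eqref{eq:FP}, so $\rho\in\calK$ with drift $\tilde b$. This proves compactness. A weakly continuous flow is determined by its values at almost all times, so \eqref{eq:weighted} holds for every convergent sequence in $\calK$.

Applying the argument to the bounded drifts $\tilde b^n=\tilde b\ind{t>1/n}$ gives weak existence. Finally, $\rho=\lambda\rho^1+(1-\lambda)\rho^2$ solves \eqref{eq:FP} with drift $(\lambda\tilde b^1\rho^1+(1-\lambda)\tilde b^2\rho^2)/\rho$, so $\calK$ is convex.
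\end{proof}

\begin{proposition}\label{prop:existence}
Suppose that uniqueness in law holds for \eqref{eq:SDE} for all $\beta\in\B_k$. Then every $k$-game has an MFE in the weak formulation with a control of the form $\alpha(t,X_t,X^c_t)$. If pathwise uniqueness holds for all $\beta\in\B_k$, then every $k$-game has a strong MFE of this form, which is optimal among all weak controls.
\end{proposition}

\begin{proof}
For all $\rho\in\calK$ and $t>0$, the $y$-marginal of $\rho_t$ is the density $q_t$ of $X^c_t$, which is positive a.e. Define the environment $\varphi^\rho(t,y)(dx)=\rho_t(x,y)dx/q_t(y)$, using jointly Borel versions, and let $\varphi^\rho(0,\cdot)$ be a disintegration of $\rho_0$. A \emph{feedback} is a Borel map $\alpha:[0,T]\times\R^d\to A$. Put
\[
(b^{\rho,\alpha},f^{\rho,\alpha})(t,z)=(b,f)\big(t,x,\varphi^\rho(t,y),\alpha(t,z)\big),\qquad g^\rho(z)=g\big(x,\varphi^\rho(T,y)\big).
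\]
By the two lemmas and the superposition principle, exactly one $\nu^{\rho,\alpha}\in\calK$ solves \eqref{eq:FP} with drift $b^{\rho,\alpha}$. Its cost is
\[
J(\rho,\alpha)=\iint f^{\rho,\alpha}\nu^{\rho,\alpha}dz\,dt+\int g^\rho\nu_T^{\rho,\alpha}dz,
\]
which is bounded uniformly in $\rho$ and $\alpha$.

\smallskip\noindent\emph{Step 1: Reduction to feedbacks.}
The sets $\calC(t,x,\mu)$ are closed and convex. We use the following measurable selection theorem \cite[Theorem A.9]{HL}: if a Borel pair $(\tilde b,F)(t,z)$ lies in $\calC(t,x,\varphi^\rho(t,y))$ almost everywhere for some finite measure, then there is a feedback $\alpha$ with $b^{\rho,\alpha}=\tilde b$ and $f^{\rho,\alpha}\le F$ almost everywhere.

Given a weak control in the environment $\varphi^\rho$, let $(\tilde b,F)(t,z)$ be the conditional expectation of its drift and running cost given $(X_t,X^c_t)=z$. By It\^o's formula its marginal flow solves \eqref{eq:FP} with drift $\tilde b$. The selection theorem therefore yields a feedback with the same marginal flow and no greater cost.

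\smallskip\noindent\emph{Step 2: Passing to the limit.}
Suppose that $\rho^n\to\rho$ and $\nu^n\ce\nu^{\rho^n,\alpha^n}\to\nu$ in $\calK$. We claim that there is a feedback $\alpha$ with
\begin{equation}\label{eq:lsc}
\nu=\nu^{\rho,\alpha},\qquad J(\rho,\alpha)\le\liminf_nJ(\rho^n,\alpha^n).
\end{equation}
Pass to a subsequence that attains the lower limit. By \eqref{eq:weighted} we may also assume that $\nu^n\to\nu$ and $\calW_p(\varphi^{\rho^n},\varphi^\rho)\to0$ almost everywhere, both on $[0,T]\times\R^d$ and on $\{T\}\times\R^d$. Since $A$ is compact, continuity of the coefficients gives
\begin{equation}\label{eq:three}
b^{\rho^n,\alpha^n}\nu^n-b^{\rho,\alpha^n}\nu\to0,\qquad
f^{\rho^n,\alpha^n}\nu^n-f^{\rho,\alpha^n}\nu\to0,\qquad
g^{\rho^n}\nu^n_T-g^\rho\nu_T\to0
\end{equation}
almost everywhere. The $y$-marginal of $\nu^n_t$ is $q_t$, so
\[
\int\big(1+|x|^p+|\varphi^{\rho^n}(t,y)|^p\big)\nu^n_t\,dz=1+\int|x|^p(\nu^n_t+\rho^n_t)\,dz.
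\]
These quantities are bounded and converge to their counterparts for $(\nu,\rho)$. Also $\iint k\nu^n=K(T)$ for all $n$. By the generalized dominated convergence theorem, \eqref{eq:three} holds in $L^1$.

The pairs $(b^{\rho,\alpha^n},f^{\rho,\alpha^n})$ are dominated by one function in $L^1(\nu\,dz\,dt)$. A subsequence thus converges weakly in that space to a pair $(\tilde b,F)$, which lies in $\calC(t,x,\varphi^\rho(t,y))$ by Mazur's lemma. By \eqref{eq:three}, $\nu$ solves \eqref{eq:FP} with drift $\tilde b$, and $J(\rho^n,\alpha^n)\to\iint F\nu+\int g^\rho\nu_T$. The selection theorem proves \eqref{eq:lsc}.

If $\alpha^n=\alpha'$ for all $n$, then $(\tilde b,F)=(b^{\rho,\alpha'},f^{\rho,\alpha'})$, and $\nu=\nu^{\rho,\alpha'}$ by uniqueness. Since $\calK$ is compact, it follows that $J(\cdot,\alpha')$ is continuous for every feedback $\alpha'$.

\smallskip\noindent\emph{Step 3: The fixed point.}
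Let $\Phi(\rho)$ be the set of flows $\nu^{\rho,\alpha}$ for which $\alpha$ minimizes $J(\rho,\cdot)$. It is nonempty, by \eqref{eq:lsc} applied to a minimizing sequence. It is convex, because we can choose between two optimal weak controls by a coin toss at time zero and apply Step 1. The graph of $\Phi$ is closed, by \eqref{eq:lsc} and the continuity of $J(\cdot,\alpha')$. The Kakutani--Fan--Glicksberg theorem gives $\rho\in\Phi(\rho)$, say $\rho=\nu^{\rho,\alpha}$ with $\alpha$ a minimizer. The weak solution of \eqref{eq:system} with drift $b^{\rho,\alpha}$ is consistent with $\varphi^\rho$, and by Step 1 it is optimal among weak controls.

Pathwise uniqueness implies uniqueness in law. In that case Lemma \ref{lem:transfer} and the Yamada--Watanabe theorem realize the solution just found as an $\mathbb F$-adapted process on the original space.
\end{proof}

\subsection{Mirror Coupling}

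\begin{proposition}\label{prop:mirror}
If $K$ is a lower function, then uniqueness in law holds for \eqref{eq:SDE} for every $\beta\in\B_k$. If in addition $d_I=1$, then pathwise uniqueness holds.
\end{proposition}

\begin{proof}
For $0<s<t\le T$, let $P_{s,t}$ be the transition kernel of the equation, and set
\[
H_{s,t}(r)\ce\P\big(r/2+K(u)-K(s)+B_u-B_s\ge0\text{ for all }u\in[s,t]\big).
\]
We claim that for all Borel sets $D$,
\begin{equation}\label{eq:TV}
|P_{s,t}(x,D)-P_{s,t}(x',D)|\le H_{s,t}(|x-x'|).
\end{equation}
Assume first that $\beta$ is uniformly Lipschitz in space on $[s,T]$. Following \cite{LR}, start $Y$ from $x$ and $Y'$ from $x'$. Until they meet, drive $Y$ by $dW$ and $Y'$ by $(I-2vv^\top)dW$, where $v=(Y-Y')/|Y-Y'|$. Afterwards let them coincide. Before the meeting time,
\[
d|Y_u-Y'_u|=v_u\cdot\big(\beta(u,Y_u)-\beta(u,Y'_u)\big)du+2v_u\cdot dW_u.
\]
The drift here is at most $2k(u)$, which gives \eqref{eq:TV}. For general $\beta$, mollify in space. This preserves the bound $k$, and the kernels converge in total variation by Girsanov's theorem.

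Now let $Y,Y'$ be two weak solutions of \eqref{eq:SDE}, taken independent. After time $s$ both are Markov with the kernels above. For $\varepsilon>0$,
\[
|\P(Y_t\in D)-\P(Y'_t\in D)|\le H_{s,t}(\varepsilon)+\P(|Y_s-Y'_s|>\varepsilon).
\]
Letting $s\downarrow0$ and then $\varepsilon\downarrow0$ bounds the left side by
\[
\P\big(K(u)+B_u\ge0\text{ on }(0,t]\big)\le\P\big(-B_u-u<K(u)\text{ on }(0,t]\big).
\]
This is zero by \eqref{eq:lower} and the Cameron--Martin theorem. So $Y$ and $Y'$ have the same marginals, and hence the same law.

If $d_I=1$ and $Y,Y'$ are solutions with the same noise, then $Y-Y'$ is absolutely continuous, so $Y\vee Y'$ is also a solution. It has the same law as $Y$ and $Y'$, which forces $Y=Y'$.
\end{proof}

\subsection{A Game without Equilibrium}
Take $\xi=0$, $\xi^c=0$, $b^c=0$, $\sigma=I$, $\sigma^c=I$, $\sigma^0=0$ and $A=\{0\}$. Thus $X^c=W^0$. Let $g=0$, $f=-\tanh(x_1)$ and
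\begin{equation}\label{eq:game1}
b(t,x,\mu)=k(t)\psi(t,\mu)\sgn(x_1)\,\mathbf e_1,\qquad
\psi(t,\mu)=1-2\bigg(\int\tanh(x_1/t)\mu(dx)\bigg)^2,
\end{equation}
where $\mathbf e_1$ is the first coordinate vector, $\sgn(0)=0$, and $b=0$ at $t=0$. This is a $k$-game. The only decision of a player is which solution of the state equation to follow. A symmetric population makes the origin repelling, and then every player prefers to leave it to the right. A population that leaves to the right makes the origin attracting.

\begin{proposition}\label{prop:game1}
If $K$ is not a lower function, then the game \eqref{eq:game1} has no strong MFE and no MFE in the weak formulation.
\end{proposition}

\begin{proof}
Suppose that $(\varphi,X)$ is an equilibrium in either sense. Only first coordinates matter, and we denote them by $X$ and $W$. Put $\gamma_t=k(t)\psi(t,\varphi(t,W^0_t))$ and $\Gamma_t=\int_0^t\gamma_sds$, so that
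\begin{equation}\label{eq:sign}
dX_t=\gamma_t\sgn(X_t)dt+dW_t,\qquad X_0=0.
\end{equation}
By Blumenthal's law for $(W,W^0)$, the number
\[
\pi\ce\P(\Gamma_t+W_t>0\text{ for all small }t>0)
\]
is $0$ or $1$. Let $B=\int\sgn(X)dW$. Since $X_t$ has a density for $t>0$, the pair $(B,W^0)$ is a Brownian motion. Tanaka's formula reads $|X|=\Gamma+B+\Lambda$, where $\Lambda$ is continuous, starts from zero, and increases only when $X=0$. Hence $X$ has no zero on an interval $(0,\varepsilon)$ exactly when $\Gamma+B>0$ on it, and
\begin{equation}\label{eq:nozero}
\P(X_t\ne0\text{ for all small }t>0)=\pi.
\end{equation}

\smallskip\noindent\emph{Case 1: $\pi=0$.}
Let $\tau_s$ be the first zero of $X$ after time $s>0$. By \eqref{eq:nozero}, $\tau_s\to0$ a.s.\ as $s\downarrow0$. Condition on $W^0$ and on the past up to $\tau_s$. After $\tau_s$, the process $X$ starts from zero and solves an equation with a bounded odd drift, so its conditional law is symmetric. Letting $s\downarrow0$ shows that $\calL(X_t\mid W^0_t)$ is symmetric. By consistency $\gamma_t=k(t)$ a.s.\ for each $t$, so $\Gamma=K$. As $K$ is not a lower function, $\pi=1$, a contradiction.

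\smallskip\noindent\emph{Case 2: $\pi=1$.}
For $s>0$, consider the strong solution of the equation in \eqref{eq:sign} started at time $s$ from $\Gamma_s+W_s$. If this value is positive, the solution follows $\Gamma+W$ until it reaches zero. Almost surely, these solutions therefore extend one another for small $s$. They define a solution $X^+$ of \eqref{eq:sign} that is adapted to $(W,W^0)$ and equals $\Gamma+W>0$ for small $t>0$. It is a competitor in both formulations.

By \eqref{eq:nozero}, $X$ has a constant sign for small $t>0$. Two solutions that meet at a positive time coincide afterwards. So $X=X^+$ if that sign is positive. If it is negative, then $X\le X^+$, with strict inequality near zero. Since $f$ is strictly decreasing, optimality forces $X=X^+$ a.s.

Thus $\P(X_t=\Gamma_t+W_t>0)\to1$ as $t\downarrow0$. Because $\Gamma$ is independent of $W$, we also have $\P(|\Gamma_t+W_t|\le t^{3/4})\le t^{1/4}$. Hence $X_t/t\to+\infty$ in probability. Consistency and Jensen's inequality give
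\[
\E[\gamma_t]/k(t)\le1-2\big(\E[\tanh(X_t/t)]\big)^2\to-1.
\]
It follows that the nonnegative variable $\Gamma_t+K(t)$ has mean $o(K(t))$, so $\P(\Gamma_t\ge0)\to0$. Then $\limsup_{t\downarrow0}\P(\Gamma_t+W_t>0)\le1/2$, which contradicts $\pi=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}
Propositions \ref{prop:mirror}, \ref{prop:existence} and \ref{prop:game1} give (i)$\Rightarrow$(ii), (ii)$\Rightarrow$(iii) and (iii)$\Rightarrow$(i), in this order. For $d_I=1$, the second halves of Propositions \ref{prop:mirror} and \ref{prop:existence} give (i)$\Rightarrow$(iv), and Proposition \ref{prop:game1} gives the converse. \qed

\section{The Second Threshold: Proof of Theorem \ref{thm:second}}

From now on $k$ is nonincreasing and $d_I\ge2$. Two solutions with the same noise are at most $2K(s)$ apart at time $s$. The index $\iota(k)$ compares this distance with the factor, roughly exponential in $Q(s)$, by which the drift can enlarge it afterwards.

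\subsection{Stability}
We need one estimate for bounded drifts, due to Mohammed, Nilssen and Proske \cite{MNP}. It follows from their moment bound on the spatial derivative of the flow, which is the counterpart of the bound on the Malliavin derivative in \cite[Lemma 3.5]{MMNPZ} and \cite[Proposition 3.5]{TW}.

\begin{proposition}[\cite{MNP}]\label{prop:MNP}
There is $L\ge2$, depending only on $d_I$, with the following property. If $\beta$ is Borel and $|\beta|\le1$, then the solutions of $dY_t=\beta(t,Y_t)dt+dW_t$ started from $x$ and $x'$ satisfy $\E|Y^x_t-Y^{x'}_t|\le L|x-x'|$ for $t\in[0,1]$.
\end{proposition}

The constant in Theorem \ref{thm:second} is $c\ce1/(2L^4\log L)$.

\begin{lemma}\label{lem:stable}
If $\iota(k)<c$, there are $s_j\to0$ and $\varepsilon_j\to0$ with the following property. Let $\beta\in\B_k$, and let $Y,Y'$ solve $dY_t=\beta(t,Y_t)dt+dW_t$ on $[s_j,T]$, on the same filtered space, with $|Y_{s_j}-Y'_{s_j}|\le2K(s_j)$. Then $\E|Y_t-Y'_t|\le\varepsilon_j$ for all $t\in[s_j,T]$.
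\end{lemma}

\begin{proof}
Suppose that $|\beta|\le\lambda$ on a time interval of length $\tau$. By Brownian scaling, the Markov property and Proposition \ref{prop:MNP}, the expected distance grows on this interval by a factor of at most $L^{1+\lambda^2\tau}$.

Let $R=L^2$. Split $[s,T]$ into the intervals $\{k\le1\}$ and $\{R^{i-1}<k\le R^i\}$, $i\ge1$, and use on them the bounds $\lambda=1$ and $\lambda=R^i$. At most $2+\log_R(1+k(s))$ of them are nonempty, and the sum of the numbers $\lambda^2\tau$ is at most $T+R^2Q(s)$. Therefore
\begin{equation}\label{eq:growth}
\sup_{t\in[s,T]}\E|Y_t-Y'_t|\le L^{2+T}(1+k(s))^{1/2}e^{Q(s)/(2c)}\,\E|Y_s-Y'_s|.
\end{equation}
Choose $\eta<1/2$ and $t_j\downarrow0$ with $Q(t_j)\le2c\eta\log(1/K(t_j))$, and define $s_j>t_j$ by $K(s_j)=2K(t_j)$. Then $Q(s_j)\le Q(t_j)$, and monotonicity gives $k(s_j)K(t_j)\le\int_{t_j}^{s_j}k^2\le Q(t_j)$. At $s=s_j$, the right side of \eqref{eq:growth} is thus at most
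\[
\varepsilon_j\ce4L^{2+T}K(t_j)^{1/2-\eta}\big(K(t_j)+Q(t_j)\big)^{1/2},
\]
which tends to zero.
\end{proof}

\subsection{A Cascade of Shears}
We first cut time into intervals on which the drift is much stronger than the noise. The displacement available on the $n$-th interval must not decay faster than geometrically, even where $k$ has very large jumps.

\begin{lemma}\label{lem:intervals}
If $\iota(k)>2^{45}$, there are intervals $I_n=(r_n,r'_n]\subset(0,T]$, $n\ge1$, with $r'_{n+1}\le r_n$ and $r_n\downarrow0$, whose masses $\kappa_n\ce\int_{I_n}k$ satisfy
\[
\kappa_n^2\ge2^{41}|I_n|,\qquad\inf_n2^n\kappa_n>0.
\]
\end{lemma}

\begin{proof}
Define $s_j$ by $K(s_j)=2^{-j}K(T)$ for $j\ge0$, and put $u_j=k(s_j)K(s_j)$. By monotonicity $\int_{s_j}^{s_{j-1}}k^2\le u_j$. Since $\log2>1/2$, for large $j$ we get
\[
u_1+\dots+u_j\ge Q(s_j)\ge2^{44}j.
\]
The integers $N_j\ce\lfloor2^{-43}u_j\rfloor$ therefore satisfy $N_1+\dots+N_j\ge j$ for large $j$.

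The block $(s_{j+1},s_j]$ has mass $K(s_j)/2$. For each $j\ge1$ with $N_j\ge1$, place in it $N_j$ consecutive intervals, from right to left, the $i$-th of which has mass
\[
\kappa=\tfrac14K(s_j)\big(2^{-i}+N_j^{-1}\big).
\]
They fit, since these masses add up to at most $K(s_j)/2$. On the block $k\ge k(s_j)$, so each such interval $I$ satisfies
\[
\kappa^2/|I|\ge\kappa\,k(s_j)\ge u_j/(4N_j)\ge2^{41}.
\]
Number all the intervals from right to left. For large $j$, the $i$-th interval of block $j$ receives a number $n\ge j-1+i$, and its mass is at least $K(T)2^{-j-i-2}\ge K(T)2^{-n-3}$.
\end{proof}

Identify $\R^2$ with the plane of the first two coordinates in $\R^{d_I}$. Given unit vectors $e_n\in\R^2$ and phases $\theta_n$, let $e_n^\perp\in\R^2$ be $e_n$ rotated by a right angle, put $\ell_n=2^{-18}\kappa_n$, and define
\begin{equation}\label{eq:shear}
\beta(t,x)=k(t)\sin\Big(\frac{e_n\cdot x}{\ell_n}+\theta_n\Big)e_n^\perp\qquad\text{for }t\in I_n.
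\end{equation}
Set $\beta=0$ at all other times. This drift belongs to $\B_k$, and it is smooth and divergence free in $x$.

\begin{proposition}\label{prop:cascade}
Let $\iota(k)>2^{45}$ and $\|\sigma^0\|\le1$. There is a deterministic choice of $(e_n,\theta_n)_{n\ge1}$ for which
\begin{equation}\label{eq:cascade}
dY_t=\beta(t,Y_t)dt+dW_t+\sigma^0dW^0_t,\qquad Y_0=0,
\end{equation}
has two solutions $Y,Y'$ on one filtered space, with the same $(W,W^0)$, such that $Y_T\ne Y'_T$ a.s.
\end{proposition}

\begin{proof}
Let the $e_n$ be uniform on the unit circle and the $\theta_n$ uniform on $[0,2\pi)$, independent of each other and of the noise. For a uniform phase $\theta$ and $\varepsilon\le1$, the probability that $\cos\theta$ falls in a given interval of length $2\varepsilon$ is largest for $[1-2\varepsilon,1]$, where it equals $\frac2\pi\arcsin\sqrt\varepsilon\le\sqrt\varepsilon$. Integrating this tail bound gives
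\begin{equation}\label{eq:arcsine}
\E|r+\cos\theta|^{-1/4}\le2\qquad\text{for all }r\in\R.
\end{equation}
For $M\ge1$, let $Y^M$ and $Y'^M$ solve the equation with the Lipschitz drift $\beta\ind{t>r_M}$, starting from $0$ and from $2^{-M}\mathbf e_1$. Their difference stays in $\R^2$ and changes only on $I_M,\dots,I_1$.

\smallskip\noindent\emph{Step 1: One shear.}
Fix $n\le M$ and drop the indices $n$ and $M$. Let $\Delta$ and $\Delta'$ be the values of $Y-Y'$ at the left and right endpoints $r$ and $r'$ of $I$. We claim that
\begin{equation}\label{eq:onestep}
\E|\Delta'|^{-1/4}\le\tfrac12\E|\Delta|^{-1/4}+2\ell^{-1/4}.
\end{equation}
Let $V_t$ be the projection on $\R^2$ of the increment of $W+\sigma^0W^0$ over $[r,t]$. The four objects $e$, $\theta$, $V$ and $(Y_r,Y'_r)$ are independent, and we condition on the last one.

On $I$ the drift is orthogonal to $e$. Hence $e\cdot Y_t=e\cdot Y_r+e\cdot V_t$, and likewise for $Y'$. Put $\delta=e\cdot\Delta$. The formula for a difference of sines gives
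\begin{equation}\label{eq:update}
e\cdot\Delta'=\delta,\qquad
e^\perp\cdot\Delta'=e^\perp\cdot\Delta+2S\sin\Big(\frac{\delta}{2\ell}\Big)\cos(\theta+\chi),
\end{equation}
where $\chi$ does not depend on $\theta$ and
\[
S=\bigg|\int_Ik(t)\exp(\mathrm i\,e\cdot V_t/\ell)\,dt\bigg|.
\]
In particular $|\Delta'|\ge|\delta|$. By \eqref{eq:arcsine} applied to the angle of $e$, we have $\E|\delta|^{-1/4}\le2|\Delta|^{-1/4}$. If $|\Delta|>\ell$, this already gives $\E|\Delta'|^{-1/4}\le2\ell^{-1/4}$.

Suppose that $|\Delta|\le\ell$, and let $G=\{\sup_I|V_t|\le\ell\}$. By Doob's inequality and Lemma \ref{lem:intervals},
\[
\P(G^c)\le4|I|/\ell^2=2^{38}|I|/\kappa^2\le1/8.
\]
On $G$ we have $S\ge\kappa\cos1\ge\kappa/2$. Also $|\sin(\delta/(2\ell))|\ge|\delta|/(4\ell)$. So on $G$ the coefficient of the cosine in \eqref{eq:update} has modulus at least $2^{16}|\delta|$. By \eqref{eq:arcsine}, the average of $|\Delta'|^{-1/4}$ over $\theta$ is then at most $\frac18|\delta|^{-1/4}$. On $G^c$ we use $|\Delta'|\ge|\delta|$ and the independence of $G$ and $e$. Altogether
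\[
\E|\Delta'|^{-1/4}\le\big(\tfrac18+\tfrac18\big)\E|\delta|^{-1/4}\le\tfrac12|\Delta|^{-1/4}.
\]
This proves \eqref{eq:onestep}.

\smallskip\noindent\emph{Step 2: Iteration.}
Apply \eqref{eq:onestep} for $n=M,\dots,1$. Since $\inf_n2^n\ell_n>0$,
\[
\E|Y^M_T-Y'^M_T|^{-1/4}\le2^{-M}2^{M/4}+\sum_{n\ge1}2^{2-n}\ell_n^{-1/4}\le C
\]
with $C$ independent of $M$. By Fubini's theorem and Fatou's lemma, we can fix a realization of $(e_n,\theta_n)_{n\ge1}$ and a subsequence of $M$ along which the expectation over the noise alone stays bounded.

\smallskip\noindent\emph{Step 3: The limit.}
With these parameters fixed, the laws of $(Y^M,Y'^M,W,W^0)$ are tight. Let $(Y,Y',W,W^0)$ be a limit in law along a further subsequence. Independence of the noise increments from the past is preserved in the limit, so $(W,W^0)$ is a Brownian motion for the filtration generated by all four processes. The drift is continuous in $x$ and dominated by $k$, so $w\mapsto\int_0^\cdot\beta(t,w_t)dt$ is continuous on path space. Truncating the drift changes this map by at most $K(r_M)\to0$. Hence $Y$ and $Y'$ solve \eqref{eq:cascade}. By lower semicontinuity $\E|Y_T-Y'_T|^{-1/4}<\infty$, so $Y_T\ne Y'_T$ a.s.
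\end{proof}

\subsection{Proof of Theorem \ref{thm:second}}
We treat separately a small index, a large index when $K$ is a lower function, and a large index when it is not.

\smallskip\noindent\emph{Step 1: $\iota(k)<c$.}
Two solutions of \eqref{eq:SDE} with the same noise satisfy $|Y_s-Y'_s|\le2K(s)$, so Lemma \ref{lem:stable} gives pathwise uniqueness. Weak existence is a special case of Lemma \ref{lem:K}. Strong existence follows from the Yamada--Watanabe theorem, and strong equilibria from Proposition \ref{prop:existence}.

Let $Y\in\X_k$ have drift $\beta$, and let $Y^j$ be the solution with drift $\beta\ind{t>s_j}$. By Lemma \ref{lem:stable}, $\E|Y_t-Y^j_t|\le\varepsilon_j+K(s_j)$ for all $t$. As $|Y-Y^j|\le2K(T)$, we get $Y^j\to Y$ in $\bH^2$, uniformly over $Y\in\X_k$. For fixed $j$, the processes $Y^j$ are solutions whose drifts share the constant bound $k(s_j)$. Such a family is precompact in $\bH^2$ by \cite[Corollary 3.6]{TW}. So $\X_k$ is totally bounded, which proves (a).

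\smallskip\noindent\emph{Step 2: $\iota(k)>2^{45}$ and $K$ is a lower function.}
Take $\beta$ from Proposition \ref{prop:cascade}. By Proposition \ref{prop:mirror} and Lemma \ref{lem:transfer}, all solutions of \eqref{eq:cascade} have the same joint law with $(W,W^0)$. If one of them were a function of $(W,W^0)$, every solution would be the same function, contrary to Proposition \ref{prop:cascade}. So \eqref{eq:cascade} has no strong solution.

With $\sigma^0=0$ this proves the claims about \eqref{eq:SDE}. The processes $Y^M$ then belong to $\X_k$. The paths of $Y^M-W$ are equicontinuous, so a subsequence converging in $\bH^2$ would converge uniformly in probability, and its limit would be a strong solution. Hence $\X_k$ is not precompact.

For the game, let $\|\sigma^0\|\le1$, $\sigma=I$, $\xi=0$ and $X^c=W^0$. Let $A$ be the closed unit ball of $\R^{d_I}$, and set
\[
b=k(t)a,\qquad f=w(t)\Big|a-\frac{\beta(t,x)}{k(t)}\Big|^2,\qquad g=0,
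\]
where $w=e^{-1/\ell_n}$ on $I_n$ and $w=1$ elsewhere. (At $t=0$ take $b=0$ and $f=|a|^2$.) This is a $k$-game. The cost has the properties stated in (c), because $\ell^{-i}e^{-1/\ell}$ is bounded in $\ell>0$ for each $i\ge0$. For $s>0$, the feedback $\ind{t>s}\beta/k$ defines a strong control of cost at most $s$. An optimal strong control would therefore have cost zero, and its state would be a strong solution of \eqref{eq:cascade}. So there is no strong MFE. This proves (c), and (b) in the present case.

\smallskip\noindent\emph{Step 3: $\iota(k)>2^{45}$ and $K$ is not a lower function.}
Proposition \ref{prop:game1} provides the game, and Proposition \ref{prop:cascade} with $\sigma^0=0$ provides the drift. It remains to show that $\X_k$ is not precompact.

Let $Y^M\in\X_k$ now be the solution with drift $k(t)\sgn(x_1)\ind{t>1/M}\mathbf e_1$. Its first coordinate has a symmetric law. Suppose that a subsequence converges in $\bH^2$, and hence uniformly in probability, to $Y$. Then $Y$ is adapted to $W$, and $Y-W$ is absolutely continuous with speed at most $k$. The proof of \eqref{eq:Pinsker} shows that $Y_t$ has a density for $t>0$. We may therefore pass to the limit in the drift, and the first coordinate of $Y$ solves \eqref{eq:sign} with $\gamma=k$. By \eqref{eq:nozero} it has a constant nonzero sign for small $t>0$. Blumenthal's law makes this sign deterministic, which contradicts the symmetry of its law. \qed

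\begin{remark}
The game of Step 2 does not depend on the population. Thus, under the assumptions of Theorem \ref{thm:second}(c), it has no strong equilibrium for any consistency condition, including conditioning on finitely many dates or on the whole past of the common noise, as discussed in \cite[Remark 3.12]{TW}.

Theorem \ref{thm:first} is exact for each individual envelope, whereas Corollary \ref{cor:iff} is exact only for the family of its multiples. We have not tried to optimize $c$ or $2^{45}$, and we do not identify the critical $\lambda$ for $k(t)=\lambda t^{-1/2}$. Both halves of Theorem \ref{thm:second} use the monotonicity of $k$, and we make no claim about the second threshold without it.
\end{remark}

\end{document}
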